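\documentclass{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\i}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A secant condition, with optimal constant, for nonnegative rank one perturbations of M-matrices}
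\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $M$ be any nonsingular M-matrix of order $n\geq 3$ and let $v,w\geq 0$. It is shown that $M+vw^T$ is Lyapunov diagonally stable whenever $w^TM^{-1}v<\sec^n(\pi/n)$. This extends the classical secant criterion from a chain to an arbitrary M-matrix, with the same constant. For a singular M-matrix $\rho(H)I-H$, it follows that the constant $2$ in the stability condition $0<v_iw_j\leq 2h_{ij}$ of Bierkens and Ran may be replaced by any number below $1+\sec^n(\pi/n)$, and by no number above it. Their spectral gap condition for symmetric matrices is replaced by one that is optimal for real $v,w$. Finally, if $\rho(H)$ is geometrically simple, all positive rank one perturbations are D-stable exactly when the graph of $H$ has no directed path through three distinct vertices. Hence their D-stability conjecture fails for every irreducible symmetric $H$ of order at least three.
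\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
\label{sec:problem}
Let $H\in\R^{n\times n}$, $n\geq 2$, be nonnegative with spectral radius $\rho(H)$, and let $v,w\in\R^n$. We study the matrices
\[ A=\rho(H)I-H \qquad\mbox{and}\qquad B=A+vw^T. \]
The matrix $B$ can be strictly positive stable only if the zero eigenvalue of $A$ is geometrically simple and its left and right eigenvectors $z_\ell,z_r\geq 0$ satisfy
\begin{equation}
\label{eq:P}\tag{P} (z_\ell^Tv)(w^Tz_r)>0;
\end{equation}
see Section~\ref{sec:observations}. \emph{Both conditions are assumed throughout.}

The main theorem of Bierkens and Ran \cite[Theorem 2.7]{BR} lists six sufficient conditions for strict positive stability of $B$. Three of them are as follows.
\begin{itemize}
\item[(a)] $n=2$, $v,w\geq 0$, and either the zero eigenvalue is algebraically simple or $w^Tv>0$.
\item[(b)] $v,w>0$ and $v_iw_j\leq 2h_{ij}$ for all $i,j$.
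\item[(c)] $A$ is symmetric and $|v|\,|w|<2\tau\sqrt{\alpha/(1-\alpha)}$. Here $\tau$ is the smallest positive eigenvalue of $A$, and $\alpha=(z^Tv)(z^Tw)/(|v|\,|w|)$ for a unit null vector $z$ of $A$.
\end{itemize}
They also conjectured that $B$ is D-stable whenever $H$ is symmetric and $v,w>0$ \cite[Conjecture 2.16]{BR}.

\begin{problem}
\label{prob:main}
How far can (a), (b) and (c) be relaxed?
\end{problem}

We give a sharp answer in each case. In (a), the restriction $n=2$ can be replaced by the absence of a directed path through three distinct vertices in the graph of $H$. As soon as such a path is present, some positive perturbation is not D-stable. In (b), for $n\geq3$, any constant below $1+\sec^n(\pi/n)$ will do, and none above it. In (c), the inequality can be replaced by $(1-2\alpha)|v|\,|w|<\tau$, which is optimal for real vectors and is no restriction at all if $\alpha\geq\frac12$. We also obtain two criteria that apply to every irreducible $A$, symmetric or not. The sufficient conditions are collected in Theorem~\ref{thm:main}, and their sharpness is the subject of Section~\ref{sec:counter}.

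Most of the work goes into (b), which rests on a result of independent interest (Theorem~\ref{thm:secant}): for every nonsingular M-matrix $M$ of order $n\geq3$ and all $v,w\geq0$,
\begin{equation}
\label{eq:secant}
w^TM^{-1}v<\sec^n(\pi/n)\quad\Longrightarrow\quad M+vw^T \mbox{ is Lyapunov diagonally stable.}
\end{equation}

For $M$ lower bidiagonal and $vw^T$ supported on the entry $(1,n)$, the inequality in~\eqref{eq:secant} is the secant criterion for a cyclic negative feedback loop. In that case stability is due to Tyson and Othmer \cite{TO} and Thron \cite{Thron}, and diagonal stability to Arcak and Sontag \cite{AS}. The extensions known to us keep a special structure, such as a single loop of more general systems \cite{Sontag,Pates} or a cactus graph \cite{Arcak}. Rank one perturbations of diagonal matrices are treated in \cite{SM}. In~\eqref{eq:secant} the graph of $M$ and the supports of $v$ and $w$ are arbitrary. As for the questions of \cite{BR}, Anehila and Ran \cite{AR} disproved a second conjecture, on $A+tvw^T$ for large $t$, and gave unstable nonsymmetric examples of order three. We are not aware of an earlier improvement of (b) or (c).

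\subsection{Notation and definitions}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, and $\mathbf 1$ for the vector of ones. Inequalities between vectors or matrices are entrywise. The \emph{graph of $H$} has an arc from $i$ to $j$ if $i\neq j$ and $h_{ij}>0$. A \emph{3-path} is a directed path through three distinct vertices. We put
\[ \gamma_2=\infty,\qquad \gamma_n=\sec^n(\pi/n)\quad(n\geq3). \]
Thus $\gamma_3=8$, $\gamma_4=4$, all $\gamma_n$ exceed $1$, and $\gamma_n\to1$.

A real matrix $B$ is \emph{strictly positive stable} if all its eigenvalues have positive real part. It is \emph{D-stable} if $DB$ is strictly positive stable for all positive diagonal $D$. It is \emph{Lyapunov diagonally stable} if $EB+B^TE$ is positive definite for some positive diagonal $E$. The third property implies the second by Lyapunov's theorem, and all three are preserved by positive diagonal similarity.

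An \emph{M-matrix} has the form $tI-P$ with $P\geq0$ and $t\geq\rho(P)$. We use the following standard facts \cite[Chapter 6]{BP}. The nonzero eigenvalues of an M-matrix have positive real part, and multiplication by a positive diagonal matrix preserves the class. A matrix with nonpositive off-diagonal entries is a nonsingular M-matrix if and only if all its real eigenvalues are positive. In that case its inverse is nonnegative and its principal submatrices are nonsingular.

\subsection{General observations}
\label{sec:observations}
If $A$ has rank less than $n-1$, then $B$ is singular. If the rank is $n-1$, then $\adj A$ is a nonzero multiple of $z_rz_\ell^T$. The multiple is positive, because $\adj(A+\varepsilon I)\geq0$ for $\varepsilon>0$. Hence $\det B=w^T(\adj A)v$ has the sign of $(z_\ell^Tv)(w^Tz_r)$. This explains our standing assumptions. (In \cite{BR} the product in~\eqref{eq:P} is only required to be nonzero; we read the conditions there with the necessary sign.)

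For $s\neq0$ with $\Re s\geq0$, the matrix $sI+A$ is invertible and
\[ \det(sI+B)=\det(sI+A)\,\bigl(1+G(s)\bigr),\qquad G(s):=w^T(sI+A)^{-1}v. \]
If $v,w\geq0$ and $s>0$, then $G(s)\geq0$. We have therefore proved the following; compare \cite[Lemmas 1.4, 2.9 and 2.10]{BR}.

\begin{observation}
\label{obs:G}
The matrix $B$ is strictly positive stable if and only if $G(s)\neq-1$ for all $s\neq0$ with $\Re s\geq0$. If $v,w\geq0$, then every real eigenvalue of $B$ is positive.
\end{observation}

\subsection{Balanced matrices}
\begin{definition}
We call $A$ \emph{balanced} if it is normal, or if it is irreducible and $z_\ell$ is proportional to $z_r$.
\end{definition}

Every irreducible $A$ can be balanced by a classical scaling. Let $T$ be diagonal with $t_{ii}=((z_\ell)_i/(z_r)_i)^{1/2}$, and replace $A,v,w$ by $TAT^{-1},Tv,T^{-1}w$. This replaces $B$ by $TBT^{-1}$, so our criteria for balanced matrices apply to all irreducible ones.

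For balanced $A$, let $z\geq0$ be the unit vector with $Az=A^Tz=0$, and put $S=\frac12(A+A^T)$.

\begin{lemma}
If $A$ is balanced, then $S$ is positive semidefinite and its kernel is spanned by $z$.
\end{lemma}

\begin{proof}
If $A$ is normal, the eigenvalues of $S$ are the real parts of those of $A$, and exactly one of these is zero. If $A$ is irreducible, then $z>0$, and $Sz=0$ gives
\begin{equation}
\label{eq:energy}
x^TSx=\frac12\sum_{i<j}(h_{ij}+h_{ji})\,z_iz_j\Bigl(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Bigr)^2 .
\end{equation}
By irreducibility this vanishes only for multiples of $z$.
\end{proof}

Let $\tau$ be the smallest positive eigenvalue of $S$, and $S^+$ its Moore--Penrose inverse. Let $v_\perp,w_\perp$ be the orthogonal projections of $v,w$ onto $z^\perp$. We define
\[ \kappa=(z^Tv)(z^Tw)>0,\qquad \delta=\tfrac12\bigl(|v_\perp|\,|w_\perp|-\langle v_\perp,w_\perp\rangle\bigr), \]
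and
\[ R=d^TS^+d,\qquad\mbox{where}\quad d=\frac{v}{z^Tv}-\frac{w}{z^Tw}\in z^\perp. \]
The number $R$ is an effective resistance between $v$ and $w$ in the network described by~\eqref{eq:energy}.

\section{Sharp stability criteria}

Our answer to Problem~\ref{prob:main} is the following theorem.

\begin{theorem}
\label{thm:main}
Let $A=\rho(H)I-H$ with $H\geq0$, and suppose that $0$ is a geometrically simple eigenvalue of $A$. Let $v,w\in\R^n$ satisfy~\eqref{eq:P}. Each of the following conditions implies that $B=A+vw^T$ is strictly positive stable.
\begin{itemize}
\item[(i)] $v,w\geq0$, the graph of $H$ has no 3-path, and either $0$ is algebraically simple or $w^Tv>0$.
\item[(ii)] $v,w\geq0$, and there is a number $c<1+\gamma_n$ such that $v_iw_j\leq c\,h_{ij}$ for all $i\neq j$.
\item[(iii)] $A$ is balanced and $\kappa R<4$.
\item[(iv)] $A$ is balanced and $\delta<\tau$.
\item[(v)] $A$ is symmetric and $\delta<\tau+\kappa$.
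\end{itemize}
In case (i), $B$ is D-stable. In cases (ii) and (iii), $B$ is Lyapunov diagonally stable, and hence D-stable.
\end{theorem}

\begin{proof}
Below, $s$ denotes a nonzero complex number with $\Re s\geq0$.
\begin{itemize}
\item[(i)] The zero eigenvalue is algebraically simple if and only if $z_\ell^Tz_r>0$. So all hypotheses are preserved when $A,v,z_\ell$ are replaced by $DA,Dv,D^{-1}z_\ell$, and it is enough to prove that $B$ is strictly positive stable.

As there is no 3-path, a 2-cycle of the graph meets no other arc. A vertex outside the 2-cycles cannot have both an incoming and an outgoing arc. After a permutation, $A$ is therefore a direct sum of irreducible $2\times2$ blocks and a block
\[ \begin{bmatrix}\Lambda_1&-X\\0&\Lambda_2\end{bmatrix},\qquad \Lambda_1,\Lambda_2\mbox{ diagonal},\quad X\geq0. \]
The $2\times2$ blocks are diagonally similar to symmetric matrices, so all eigenvalues of $A$ are real and nonnegative. Inverting the blocks, we see that each diagonal entry of $(sI+A)^{-1}$ is a convex combination of numbers $(s+\lambda)^{-1}$ with $\lambda\geq0$. Each nonzero off-diagonal entry has the form
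\[ \frac{h_{ij}}{(s+\lambda)(s+\mu)}, \]
where $\lambda,\mu$ are two eigenvalues of $A$, counted with algebraic multiplicity.

Suppose $G(s)=-1$. Then $s$ is not real, and by conjugation we may take $\Im s>0$. For $\lambda\geq0$ the argument of $s+\lambda$ lies in $(0,\pi/2]$, and it is less than $\pi/2$ if $\lambda>0$. Hence the diagonal entries of $(sI+A)^{-1}$ have negative imaginary part. So do the nonzero off-diagonal entries, except that they may be real when $\lambda=\mu=0$. Now $G(s)$ is real and is a combination of these entries with coefficients $w_iv_j\geq0$. It follows that $w_iv_i=0$ for all $i$, and that some nonzero off-diagonal entry is real. Thus $w^Tv=0$ and $0$ is not algebraically simple, a contradiction.

\item[(ii)] This case is proved in Section~\ref{sec:secant}.

\item[(iii)] For $x\in\R^n$ put $a=v^Tx/(z^Tv)$ and $b=w^Tx/(z^Tw)$. Since $d\perp z$, the Cauchy--Schwarz inequality gives $(a-b)^2=(d^Tx)^2\leq R\,x^TSx$. Therefore
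\[ x^TBx=x^TSx+\kappa ab\geq\Bigl(1-\frac{\kappa R}4\Bigr)x^TSx+\frac\kappa4(a+b)^2. \]
The right-hand side is positive unless $x=tz$ and $a+b=2t=0$. So $B+B^T$ is positive definite.

\item[(iv)] Let $x=(sI+A)^{-1}v_\perp$. Then $s\,z^Tx=z^Tv_\perp=0$ and $G(s)=\kappa/s+w_\perp^Tx$. The real vector $\xi=\Re x$ satisfies
\[ \langle\xi,v_\perp\rangle=\Re\,x^\star(sI+A)x\geq x^\star Sx\geq\tau|\xi|^2. \]
Equivalently, $|\xi-v_\perp/(2\tau)|\leq|v_\perp|/(2\tau)$. Hence
\[ \Re G(s)\geq\langle w_\perp,\xi\rangle\geq\frac{\langle w_\perp,v_\perp\rangle-|w_\perp|\,|v_\perp|}{2\tau}=-\frac\delta\tau>-1, \]
and Observation~\ref{obs:G} applies.

\item[(v)] Let $z,q_2,\dots,q_n$ be an orthonormal basis with $Aq_j=\lambda_jq_j$, so that $\lambda_j\geq\tau$. Put $r_j=(q_j^Tv)(q_j^Tw)$. Then $\sum r_j=\langle v_\perp,w_\perp\rangle$ and $\sum|r_j|\leq|v_\perp|\,|w_\perp|$, so the negative $r_j$ add up to at least $-\delta$. We have
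\[ (s+\tau)\bigl(1+G(s)\bigr)=s+\tau+\kappa+\frac{\kappa\tau}s+\sum_{j=2}^nr_j\,\frac{s+\tau}{s+\lambda_j}. \]
Moreover,
\[ \Re\frac{s+\tau}{s+\lambda_j}=\frac{(\Re s+\tau)(\Re s+\lambda_j)+(\Im s)^2}{(\Re s+\lambda_j)^2+(\Im s)^2}\in[0,1]. \]
Thus the real part of $(s+\tau)(1+G(s))$ is at least $\tau+\kappa-\delta>0$, and $G(s)\neq-1$. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
The proofs of (iv) and (v) are frequency domain arguments of the kind familiar from the circle and Popov criteria. For symmetric perturbations of a Laplacian by a negative edge, an effective resistance bound in the spirit of (iii) appears in \cite{ZB}.
\end{remark}

\subsection{The secant condition}
\label{sec:secant}

\begin{theorem}
\label{thm:secant}
Let $M$ be a nonsingular M-matrix of order $n\geq2$, and let $v,w\geq0$. If $w^TM^{-1}v<\gamma_n$, then $M+vw^T$ is Lyapunov diagonally stable.
\end{theorem}

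We shall turn a failure of diagonal stability into a configuration of vectors in Euclidean space, and find in it a chain of at most $n$ steps that reverses direction. Looking at the convex hull of such a configuration is an idea that goes back to the work of Dmitriev and Dynkin \cite{DD} on stochastic matrices. The first lemma is the duality theorem of Barker, Berman and Plemmons \cite{BBP}, in the form that we need.

\begin{lemma}
\label{lem:dual}
If $F\in\R^{n\times n}$ is not Lyapunov diagonally stable, then there are $x_1,\dots,x_n\in\R^n$, not all zero, with $\langle x_i,\sum_jf_{ij}x_j\rangle\leq0$ for every $i$.
\end{lemma}

\begin{proof}
Let $K\subset\R^n$ consist of the diagonals of the matrices $FX$, where $X$ is real positive semidefinite with trace one. This set is compact and convex. Suppose it contains no nonpositive vector. By separation there is $\eta\geq0$ with $\eta^Ty>0$ on $K$, and by compactness we may take $\eta>0$. The choice $X=xx^T$ shows that $x^T\diag(\eta)Fx>0$ for all unit vectors $x$, contrary to the hypothesis. So some $FX$ has a nonpositive diagonal, and we write $X$ as the Gram matrix of $x_1,\dots,x_n$.
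\end{proof}

For $a,b\in\R^n$ we write
\[ a\to b\quad\mbox{if}\quad\langle b,a-b\rangle\geq0. \]
Geometrically, $b$ lies in the ball that has the segment from $0$ to $a$ as a diameter. Let $\Omega_k(a)$ be the set of all $b$ for which there is a \emph{chain} $a=a_0\to a_1\to\dots\to a_k=b$. Since $b\to b$, these sets increase with $k$.

The next estimate is the one behind Sontag's proof of the secant criterion \cite{Sontag}.

\begin{lemma}
\label{lem:angle}
Let $k\geq1$ and $0\neq b\in\Omega_k(a)$. Then $a\neq0$, and the angle $\varphi\in[0,\pi]$ between $a$ and $b$ satisfies
\[ \varphi<k\pi/2,\qquad |b|\leq|a|\cos^k(\varphi/k). \]
\end{lemma}

\begin{proof}
Along a chain from $a$ to $b$ we have $\langle a_j,a_{j-1}\rangle\geq|a_j|^2$. As $a_k\neq0$, no $a_j$ is zero. The angle $\theta_j$ between $a_{j-1}$ and $a_j$ is less than $\pi/2$, and $|a_j|\leq|a_{j-1}|\cos\theta_j$. The triangle inequality for angles gives $\varphi\leq\sum\theta_j$. The result follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$.
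\end{proof}

The following lemma says that passing to the convex hull of a chain does not cost an extra step. This is what produces the constant $\gamma_n$ rather than $\gamma_{n+1}$.

\begin{lemma}
\label{lem:hull}
If $a_0\to a_1\to\dots\to a_k$, then $\conv\{a_0,\dots,a_k\}\subset\Omega_k(a_0)$.
\end{lemma}

\begin{proof}
We first show that $\Omega_k(a)$ is star-shaped with respect to $a$, for $k\geq1$. Let $b\in\Omega_k(a)$. We claim that there is a chain $a=b_0\to\dots\to b_k=b$ with
\begin{equation}
\label{eq:monotone}
\langle a,b_{j-1}-b_j\rangle\geq0\qquad(j=1,\dots,k).
\end{equation}
If $b=0$, take $b_1=\dots=b_k=0$. Otherwise, after scaling, identify a plane containing $a$ and $b$ with $\C$ so that $a=1$ and $b=|b|e^{\i\varphi}$, $0\leq\varphi\leq\pi$. Put $\theta=\varphi/k$ and $\zeta=e^{\i\theta}\cos\theta$. By Lemma~\ref{lem:angle}, $\theta<\pi/2$ and $b=r\zeta^k$ with $0<r\leq1$. Let $b_0=1$ and $b_j=r\zeta^j$ for $j\geq1$. This is a chain: we have $\langle b_1,b_0-b_1\rangle=r(1-r)\cos^2\theta\geq0$, and for $j\geq2$ the corresponding inner product is a multiple of $\langle\zeta,1-\zeta\rangle=0$. Inequality~\eqref{eq:monotone} is clear for $j=1$. For $j\geq2$, the identity $1-\zeta=-\i e^{\i\theta}\sin\theta$ gives
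\[ \Re(b_{j-1}-b_j)=r\cos^{j-1}\theta\,\sin\theta\,\sin(j\theta)\geq0, \]
since $j\theta\leq\pi$. This proves the claim.

Now let $0\leq t\leq1$ and $b_j'=(1-t)a+tb_j$. Then
\[ \langle b_j',b_{j-1}'-b_j'\rangle=t(1-t)\langle a,b_{j-1}-b_j\rangle+t^2\langle b_j,b_{j-1}-b_j\rangle\geq0. \]
So the $b_j'$ form a chain from $a$ to $(1-t)a+tb$, and $\Omega_k(a)$ is star-shaped.

The lemma follows by induction on $k$, the case $k=0$ being trivial. By the induction hypothesis,
\[ \conv\{a_1,\dots,a_k\}\subset\Omega_{k-1}(a_1)\subset\Omega_k(a_0). \]
Every point of $\conv\{a_0,\dots,a_k\}$ lies on a segment from $a_0$ to a point of $\conv\{a_1,\dots,a_k\}$, and hence in $\Omega_k(a_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secant}]
Put $p=M^{-1}v\geq0$ and $g=w^Tp$. We suppose that $M+vw^T$ is not Lyapunov diagonally stable, and show that $n\geq3$ and $g\geq\gamma_n$. Take $x_1,\dots,x_n$ from Lemma~\ref{lem:dual} and let $u=-\sum_jw_jx_j$. Then
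\begin{equation}
\label{eq:config}
\Bigl\langle x_i,\ \sum_jm_{ij}x_j-v_iu\Bigr\rangle\leq0\qquad(i=1,\dots,n).
\end{equation}

\emph{Normalization.} We have $\sum_jm_{ij}|x_j|\leq v_i|u|$ for every $i$. For $x_i\neq0$ this follows from~\eqref{eq:config} and the Cauchy--Schwarz inequality, since $m_{ij}\leq0$ for $j\neq i$. For $x_i=0$ it follows from the signs alone. Multiplying by $M^{-1}\geq0$ gives $|x_i|\leq p_i|u|$. In particular $u\neq0$, and $x_i=0$ outside the set $J=\{i:p_i>0\}$.

Put $y_0=u$, and $y_i=x_i/p_i$ for $i\in J$. Then $-u=\sum_{j\in J}w_jp_jy_j$. Hence $g>0$ and
\begin{equation}
\label{eq:inhull}
y:=-u/g\in\conv\{y_j:j\in J\}.
\end{equation}
Let $J_0=J\cup\{0\}$. For $i\in J$ define the nonnegative numbers $q_{i0}=v_i$ and $q_{ij}=-m_{ij}p_j$, $j\in J\setminus\{i\}$. The equation $Mp=v$ says that their sum is $m_{ii}p_i$. So~\eqref{eq:config} becomes
\begin{equation}
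\label{eq:average}
\sum_{j\in J_0\setminus\{i\}}q_{ij}\,\langle y_i,y_j-y_i\rangle\geq0\qquad(i\in J).
\end{equation}

\emph{Every $y_i$ can be reached from $u$.} Call $i\in J_0$ reachable if there is a chain $y_{i_0}\to\dots\to y_{i_k}$ with indices in $J_0$, where $k\geq0$, $i_0=0$ and $i_k=i$. Suppose that the set $U\subset J$ of unreachable indices is not empty. Let $V$ be the set of those $i\in U$ for which $|y_i|$ is largest, and fix $i\in V$.

If $j\in J_0\setminus U$, then $\langle y_i,y_j-y_i\rangle<0$, as otherwise $i$ would be reachable. If $j\in U$, then
\[ \langle y_i,y_j-y_i\rangle\leq|y_i|\,(|y_j|-|y_i|)\leq0, \]
and the last inequality is strict for $j\notin V$. By~\eqref{eq:average}, $q_{ij}=0$ for all $j\in J_0\setminus V$. Consequently $\sum_{j\in V}m_{ij}p_j=0$. This holds for every $i\in V$, so the principal submatrix of $M$ on $V$ is singular. That is impossible, and all indices are reachable.

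\emph{The vector $y$ lies in $\Omega_n(u)$.} For each $i\in J$ choose a shortest chain as above. Its indices are distinct, so it has at most $n$ steps. If one of these chains has exactly $n$ steps, then it contains every $y_j$, and $y\in\Omega_n(u)$ by~\eqref{eq:inhull} and Lemma~\ref{lem:hull}.

Otherwise $y_j\in\Omega_{n-1}(u)$ for all $j\in J$. By~\eqref{eq:inhull}, some convex combination of the numbers $\langle y,y_j-y\rangle$ is zero. Hence $y_j\to y$ for some $j$, and again $y\in\Omega_n(u)$.

Finally, the angle between $u$ and $y=-u/g$ is $\pi$. Lemma~\ref{lem:angle} gives $n\geq3$ and $1/g\leq\cos^n(\pi/n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Increasing $c$ if necessary, we may assume that $c\geq1$. The matrix $M=A+c^{-1}vw^T$ has nonpositive off-diagonal entries. Its real eigenvalues are positive by Observation~\ref{obs:G}, applied to $c^{-1}v$ and $w$. So $M$ is a nonsingular M-matrix. From $Mz_r=c^{-1}(w^Tz_r)v$ and $w^Tz_r\neq0$ we obtain $w^TM^{-1}v=c$. Now
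\[ B=M+\widetilde vw^T,\qquad\widetilde v=(1-c^{-1})v\geq0,\qquad w^TM^{-1}\widetilde v=c-1<\gamma_n, \]
and Theorem~\ref{thm:secant} applies.
\end{proof}

\subsection{Consequences}
We first express Theorem~\ref{thm:main} (v) in terms of the quantity $\alpha=\kappa/(|v|\,|w|)$ used in \cite{BR}.

\begin{corollary}
\label{cor:gap}
Let $A$ be symmetric. Under the standing assumptions, $B$ is strictly positive stable if $(1-2\alpha)|v|\,|w|<\tau$. If $w^Tv\geq0$, in particular if $v,w\geq0$, it suffices that $(1-2\alpha)|v|\,|w|<2\tau$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $\kappa+|v_\perp|\,|w_\perp|\leq|v|\,|w|$, so that
\begin{equation}
\label{eq:delta}
\delta\leq|v_\perp|\,|w_\perp|\leq(1-\alpha)|v|\,|w|.
\end{equation}
Hence $\delta-\kappa\leq(1-2\alpha)|v|\,|w|$. Since $\langle v_\perp,w_\perp\rangle=w^Tv-\kappa$, we also have
\[ 2(\delta-\kappa)=|v_\perp|\,|w_\perp|-\kappa-w^Tv\leq(1-2\alpha)|v|\,|w|-w^Tv. \]
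Both statements now follow from Theorem~\ref{thm:main} (v).
\end{proof}

Case (iii) yields an entrywise condition that involves only the skew-symmetric part of $vw^T$.

\begin{corollary}
\label{cor:skew}
Let $A$ be irreducible and balanced, and let $v,w\geq0$ with $w^Tv>0$. If
\[ |v_iw_j-v_jw_i|\leq2(h_{ij}+h_{ji})\qquad\mbox{for all }i\neq j, \]
then $B$ is Lyapunov diagonally stable.
\end{corollary}

\begin{proof}
Put $f_{ij}=z_iz_j(v_iw_j-v_jw_i)$ and $f=\sum_{i<j}|f_{ij}|$. Then $f\leq\kappa-\sum_iz_i^2v_iw_i<\kappa$. For every $x\in\R^n$,
\[ \kappa\,d^Tx=\sum_{i<j}f_{ij}\Bigl(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Bigr). \]
The Cauchy--Schwarz inequality, the hypothesis and~\eqref{eq:energy} give $(\kappa\,d^Tx)^2\leq4f\,x^TSx$. With $x=S^+d$ this reads $\kappa^2R^2\leq4fR$. Hence $\kappa R\leq4f/\kappa<4$.
\end{proof}

\begin{remark}
We compare Theorem~\ref{thm:main} with the six cases of \cite[Theorem 2.7]{BR}. Conditions (a) and (b) of Section~\ref{sec:problem} are contained in (i) and (ii). Condition (c) and~\eqref{eq:delta} give $\delta<2\tau\sqrt{\alpha(1-\alpha)}\leq\tau$, so (c) is already contained in (iv), which does not need symmetry. The case of normal $A$ and $v=w$ is contained in (iii), as $R=0$. The case $Av=0$ or $w^TA=0$ has $\delta=0$, and is covered by (iv) when $A$ is irreducible or normal. We do not extend the remaining case, which is derived from Fan's eigenvalue inclusion theorem.
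\end{remark}

\subsection{Counterexamples and optimality}
\label{sec:counter}
We now show in what sense the five conditions of Theorem~\ref{thm:main} are sharp. The family in the following example is the usual extremal one for the secant criterion; for $n=3$ see also \cite[Example 3.4]{AR}.

\begin{example}
\label{ex:cycle}
Let $n\geq3$, let $N$ have ones on the subdiagonal and zeros elsewhere, and let $g>0$. The $n$th power of $N-ge_1e_n^T$ is $-gI$, and the eigenvalues of $I-N+ge_1e_n^T$ are
\[ 1-g^{1/n}e^{\i\pi(2j+1)/n},\qquad j=0,\dots,n-1. \]
Their smallest real part is zero for $g=\gamma_n$ and negative for $g>\gamma_n$. Since $e_n^T(I-N)^{-1}e_1=1$, the constant in Theorem~\ref{thm:secant} is optimal, even for ordinary stability.
\end{example}

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(i)] If the graph of $H\geq0$ has a 3-path, then there are $v,w>0$ for which $B$ is not D-stable.
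\item[(ii)] For every $n\geq3$ and $c>1+\gamma_n$, there are $H>0$ of order $n$ and $v,w>0$ such that $v_iw_j\leq c\,h_{ij}$ for all $i,j$, and $B$ has an eigenvalue with negative real part.
\item[(iii)] For every $\beta>4$, there are a balanced irreducible $A$ of some order and $v,w>0$ such that $\kappa R<\beta$, and $B$ has an eigenvalue with negative real part.
\item[(iv)] For all $\tau,\kappa>0$ and $\delta\geq\tau+\kappa$, there are a symmetric irreducible $A$ of order two and real $v,w$ with these parameters such that $B$ is not strictly positive stable.
\end{itemize}
\end{proposition}

\begin{proof}
\begin{itemize}
\item[(i)] Relabel the vertices so that $h_{12}h_{23}>0$. For $\varepsilon>0$ let
\[ D=\diag(\varepsilon,1,\varepsilon,\dots,\varepsilon),\qquad T=\diag(\varepsilon^{-1},1,\dots,1). \]
As $\varepsilon\to0$, the matrix $TD(A+\varepsilon^{-2}e_3e_1^T)T^{-1}$ converges. In the limit all rows after the third are zero, and the leading $3\times3$ block is
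\[ K=\begin{bmatrix}0&-h_{12}&-h_{13}\\0&a_{22}&-h_{23}\\1&0&0\end{bmatrix}. \]
We compute
\[ \det(sI+K)=s^3+a_{22}s^2+h_{13}s+(a_{22}h_{13}+h_{12}h_{23}). \]
A real cubic $s^3+c_2s^2+c_1s+c_0$ with no root in the open right half plane factors as $(s+a)(s^2+bs+b')$ with $a,b,b'\geq0$, and so satisfies $c_1c_2\geq c_0$. Here that inequality fails, and $K$ has an eigenvalue with negative real part. By continuity, so does $D(A+\varepsilon^{-2}e_3e_1^T)$ for small $\varepsilon$. Fix such an $\varepsilon$, and take $v=\varepsilon^{-2}e_3+\eta\mathbf 1$ and $w=e_1+\eta\mathbf 1$ with $\eta>0$ small.

\item[(ii)] With $N$ as in Example~\ref{ex:cycle}, put
\[ v=e_1+\varepsilon\mathbf 1,\qquad w=c(e_n+\varepsilon\mathbf 1),\qquad H=N+c^{-1}vw^T. \]
For $\varepsilon>0$ these are positive, and $vw^T\leq cH$. For $\varepsilon=0$, the matrix $H$ is a cyclic permutation matrix, so $\rho(H)=1$ and $B=I-N+(c-1)e_1e_n^T$. This matrix has an eigenvalue with negative real part, and the same is then true for small $\varepsilon>0$.

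\item[(iii)] Take $c=\beta/2>2$, choose $n$ with $1+\gamma_n<c$, and use the matrices from (ii). For $\varepsilon=0$, the matrix $A$ is balanced with $z=\mathbf 1/\sqrt n$, and $S$ is the Laplacian of the $n$-cycle with conductances $\frac12$. The resistance between adjacent vertices is $2(n-1)/n$. Since $\kappa=c/n$ and $d=\sqrt n(e_1-e_n)$, we get $\kappa R=2c(n-1)/n<\beta$. The balancing similarity depends continuously on $\varepsilon$, and so does $S^+$, as $S$ has constant rank. Hence a small $\varepsilon>0$ gives the required example after balancing.

\item[(iv)] Let $z=(1,1)^T/\sqrt2$ and $q=(1,-1)^T/\sqrt2$, and put
\[ A=\tau qq^T,\qquad v=\sqrt\kappa\,z+\sqrt\delta\,q,\qquad w=\sqrt\kappa\,z-\sqrt\delta\,q. \]
Then $A$ is a singular M-matrix, the parameters have the prescribed values, and $\tr B=\tau+\kappa-\delta\leq0$. \qedhere
\end{itemize}
\end{proof}

The last example shows that Theorem~\ref{thm:main} (v) is exact in terms of $\tau$, $\kappa$ and $\delta$. Letting $\kappa\to0$, we see that $\tau$ in Theorem~\ref{thm:main} (iv) cannot be replaced by a larger multiple of $\tau$. In that example $\alpha=\kappa/(\kappa+\delta)$ and $(1-2\alpha)|v|\,|w|=\delta-\kappa$. Taking $\delta=\tau+\kappa$ shows that the first bound of Corollary~\ref{cor:gap} is optimal for every $\alpha\in(0,\frac12)$.

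Theorem~\ref{thm:main} (i) and Proposition~\ref{prop:sharp} (i) together determine exactly when the conclusion of \cite[Conjecture 2.16]{BR} holds.

\begin{corollary}
\label{cor:classification}
Let $H\geq0$ have $\rho(H)$ as a geometrically simple eigenvalue. Then $\rho(H)I-H+vw^T$ is D-stable for all $v,w>0$ if and only if the graph of $H$ has no 3-path. For symmetric $H$, this means that every connected component of the graph has at most two vertices.
\end{corollary}

\begin{example}
Even ordinary stability can fail for symmetric $H$. Let
\[ H=\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad v=\begin{bmatrix}10.1\\0.1\\0.1\end{bmatrix},\qquad w=\begin{bmatrix}0.1\\0.1\\10.1\end{bmatrix}. \]
Then $\rho(H)=2$ and, exactly,
\[ \det(sI+B)=s^3+6.03\,s^2+11.12\,s+106.09. \]
Since $6.03\cdot11.12<106.09$, the matrix $B$ has an eigenvalue with negative real part.
\end{example}

\section{Conclusion}
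Among all nonsingular M-matrices of a given order $n\geq3$, the simple chain tolerates the smallest gain $w^TM^{-1}v$ from a nonnegative rank one perturbation. This gives the optimal constant in the entrywise criterion for singular M-matrices. Symmetry of $H$ does not rescue D-stability in general (Corollary~\ref{cor:classification}), although for irreducible $H$ and positive $v,w$ it does when $|v_iw_j-v_jw_i|\leq4h_{ij}$ for all $i\neq j$ (Corollary~\ref{cor:skew}).

Two refinements are not settled here. The optimality of Theorem~\ref{thm:main} (iv) and (v) was shown with vectors of mixed sign, and better bounds may hold for $v,w\geq0$. The optimality of the constant $4$ in Theorem~\ref{thm:main} (iii) was shown with nonsymmetric matrices of growing order, and we do not know the best constant for D-stability when $A$ is symmetric and $v,w\geq0$.

\begin{thebibliography}{99}

\bibitem{AR}
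B.~Anehila and A.C.M.~Ran.
A note on a conjecture concerning rank one perturbations of singular M-matrices.
arXiv:2007.11453, 2020.

\bibitem{Arcak}
M.~Arcak.
Diagonal stability on cactus graphs and application to network stability analysis.
\emph{IEEE Trans. Automat. Control} 56 (2011), 2766--2777.

\bibitem{AS}
M.~Arcak and E.D.~Sontag.
Diagonal stability of a class of cyclic systems and its connection with the secant criterion.
\emph{Automatica} 42 (2006), 1531--1537.

\bibitem{BBP}
G.P.~Barker, A.~Berman and R.J.~Plemmons.
Positive diagonal solutions to the Lyapunov equations.
\emph{Linear Multilinear Algebra} 5 (1978), 249--256.

\bibitem{BP}
A.~Berman and R.J.~Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}.
SIAM, Philadelphia, 1994.

\bibitem{BR}
J.~Bierkens and A.C.M.~Ran.
A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable?
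\emph{Linear Algebra Appl.} 457 (2014), 191--208.

\bibitem{DD}
N.~Dmitriev and E.~Dynkin.
On characteristic roots of stochastic matrices.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10 (1946), 167--184.

\bibitem{Pates}
R.~Pates.
A generalisation of the secant criterion.
arXiv:2305.02088, 2023.

\bibitem{SM}
J.W.~Simpson-Porco and N.~Monshizadeh.
Diagonal stability of systems with rank-1 interconnections and application to automatic generation control in power systems.
arXiv:2105.09912, 2021.

\bibitem{Sontag}
E.D.~Sontag.
Passivity gains and the ``secant condition'' for stability.
\emph{Systems Control Lett.} 55 (2006), 177--183.

\bibitem{Thron}
C.D.~Thron.
The secant condition for instability in biochemical feedback control, I.
\emph{Bull. Math. Biol.} 53 (1991), 383--401.

\bibitem{TO}
J.J.~Tyson and H.G.~Othmer.
The dynamics of feedback control circuits in biochemical pathways.
\emph{Progress in Theoretical Biology} 5 (1978), 1--62.

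\bibitem{ZB}
D.~Zelazo and M.~B\"urger.
On the definiteness of the weighted Laplacian and its connection to effective resistance.
In \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\end{thebibliography}

\end{document}
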